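# Optimal Collocation Points for Kernel/GP Methods for Parametric and Time-Dependent PDEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately an $H^s$ solution of a semilinear second order PDE can be recovered from $N$ collocation points. The equation may be elliptic, parabolic or hyperbolic, with variable coefficients that depend on parameters. Fill-distance estimates give the $L^2$ rate $N^{-(s-2)/n}$, where $n$ counts the space, time and parameter variables. We prove that this rate cannot be improved with quasi-uniform or independent random points, and that it is not optimal once time or a parameter is present. The optimal rate is $N^{-\alpha}$, where $\alpha$ is given by an explicit product formula. The unmodified minimum norm kernel solver attains it when the points are stacked on characteristic surfaces: parameter fibers, time slices for heat equations, and wave fronts for wave equations. The matching lower bound holds for all deterministic algorithms, adaptive ones included, and has no logarithmic loss.

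## 1. Introduction

Kernel and Gaussian process (GP) solvers approximate the solution of a PDE by the function of least norm in a reproducing kernel Hilbert space (RKHS) that satisfies the equation at finitely many points [5]. Batlle, Chen, Hosseini, Owhadi and Stuart [3] proved convergence rates for this method. They also extended it to parametric PDEs by treating the parameters as further coordinates, and time is handled in the same way.

For a second order equation in $n$ variables and the RKHS $H^s$, their theory bounds the $L^2$ error by $Ch^{s-2}$, where $h$ is the fill-distance. This suggests spreading the points evenly over the product domain, which gives $N^{-(s-2)/n}$. That rate is known to be optimal for elliptic equations without parameters. On the product domain, however, the operator is never elliptic.

In this article we ask whether evenly spread points remain the right choice, and we find the exact order of the best achievable error. Section 1.1 states the results, Section 1.2 discusses earlier work, and Section 1.3 gives the plan of the paper.

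### 1.1. Our Contributions

We study the equation
$$\mathcal P(u):=\mathcal Tu-\operatorname{div}_x\big(A(x,\theta)\nabla_xu\big)+\tau(u)=f,\qquad \mathcal T\in\{0,\ \partial_t,\ \partial_t^2\}.\tag{1.1}$$
There are $d$ space variables, $q\in\{0,1\}$ time variables and $p\ge0$ parameters. Put $n=d+q+p$. For $s>2+n/2$, define $\alpha$ by
$$1-\frac1{2\alpha}=\Big(1-\frac{p}{2s}\Big)\Big(1-\frac{q}{2s-2-p}\Big)\Big(1-\frac{d}{2s-4-p-q}\Big).\tag{1.2}$$
Then $\alpha<s/n$, and $\alpha>(s-2)/n$ whenever $p+q\ge1$.

1. We construct sets of $N$ points, boundary points included, on which the solver of [3] has $L^2$ error $O(N^{-\alpha})$ uniformly over balls of $H^s$ (Theorem 3.4).

2. We prove that no deterministic algorithm using $N$ values of $f$ has a smaller worst-case order. This holds even if the algorithm chooses its points adaptively and knows the boundary data exactly (Theorem 4.3).

3. We prove that every algorithm has worst-case error at least $cN^{-(s-2)/n}$ on quasi-uniform points and on independent random points. For hyperbolic equations without parameters, the same holds on Cartesian grids of any aspect ratio (Theorem 4.5).

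The following heuristic explains the gain. Points on the sheets $\{y\in H\mathbb Z\}$ cannot detect the source $\varepsilon(1-\cos(2\pi y/H))$, which moves the solution by about $\varepsilon$. If the operator has order $m$ across the sheets, this perturbation has $H^s$ norm about $\varepsilon H^{m-s}$. So the sheets may be $\varepsilon^{1/(s-m)}$ apart. Generic sheets have $m=2$, characteristic surfaces in space-time have $m=1$, and parameter fibers have $m=0$. Restricting to a sheet costs half a derivative per lost dimension, and balancing the two effects produces (1.2).

### 1.2. Relevant Literature

#### 1.2.1. Kernel Solvers and Point Selection

Fill-distance estimates for linear equations go back to [10, 11]. For linear equations and fixed points, symmetric collocation is an optimal recovery method [20], so only the points remain to be optimized.

Greedy point selection is analyzed in [22], for parametric problems in [12], and for nonlinear problems in [2]. The best Sobolev rate in [12, 22] is $N^{-(s-2)/n}$ up to logarithms, in the maximum norm. These rates, like those of [3], are derived from a norm of the residual of nonnegative order. Our gain comes from estimating the residual only on the fibers, and in a negative norm.

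Interpolating snapshots in the parameter is a standard idea; see [16] for kernels. The new points here are the sharp allocation of the points and its optimality among all algorithms.

#### 1.2.2. Optimal Recovery and Lower Bounds

For linear elliptic equations without parameters, the optimal rate from point values is classical [23, 6]; see also [4]. It is the case $p=q=0$ of (1.2). The complexity of parametric integration is studied in [13].

Krieg and Sonnleitner [17] showed that uniform random points are optimal for approximating Sobolev functions, up to at most a logarithm. Theorem 4.5 shows that they lose a power of $N$ for (1.1) when $p+q\ge1$. Doumèche [7] found minimax rates that depend on the type of the equation in a different problem, namely regression from noisy random values of $u$ under a residual constraint. We know of no earlier determination of the optimal collocation rate for (1.1) with $p+q\ge1$.

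Several of our tools are standard. The use of the minimum norm property is taken from [3], the duality estimate is the transposition method [18], and the passage from fooling functions to quadrature rules is the Smolyak–Bakhvalov argument [19]. Our lower bound for such rules combines the smallness of their support with microlocal elliptic regularity in $L^1$. A different method for proving lower bounds beyond bump functions is given in [14].

### 1.3. Outline of the Article

Section 2 describes the solver and the point sets. Section 3 proves the upper bound, Section 4 proves the lower bounds, and Section 5 concludes. Appendices A and B contain Sobolev inequalities and linear PDE estimates.

## 2. Kernel Methods on Characteristic Point Sets

### 2.1. The Equation and the Solver

We call (1.1) *elliptic*, *parabolic* or *hyperbolic* when $\mathcal T=0$, $\partial_t$ or $\partial_t^2$, respectively. In the elliptic case, $q=0$, $D=\Omega$ and $\Sigma=\Sigma^*=\partial\Omega$. In the other two cases, $q=1$ and
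$$D=\Omega\times(0,T),\qquad \Sigma=\partial\Omega\times[0,T],\qquad \Sigma^*=\Sigma\cup(\overline\Omega\times\{T\}).$$
Put $\Upsilon=D\times\Theta$. For each $\theta$, the boundary data $\mathcal B(u)$ consist of $u|_\Sigma$, of $u|_{t=0}$ if $q=1$, and of $\partial_tu|_{t=0}$ in the hyperbolic case.

**Assumption 2.1.** We assume the following throughout.

- (A1) $\Omega\subset\mathbb R^d$, $d\ge1$, is a bounded smooth domain. $\Theta\subset\mathbb R^p$ is a bounded Lipschitz domain, or a point if $p=0$.
- (A2) $A$ is symmetric and uniformly positive definite on $\mathbb R^d\times\mathbb R^p$, and is bounded together with all its derivatives. Moreover $\tau\in C^\infty(\mathbb R)$, with $\tau'\ge0$ in the elliptic case.
- (A3) The RKHS $\mathcal U$ equals $H^s(\Upsilon)$ with an equivalent norm, for some real $s>2+n/2$. ◊

Let $u^\star\in\mathcal U$ and $f=\mathcal P(u^\star)$. Given a finite set $X\subset\overline\Upsilon$ and a finite set $X_\partial$ of boundary points, the solver of [3] returns a minimizer $u^\dagger$ of
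$$\underset{u\in\mathcal U}{\text{minimize}}\ \|u\|_{\mathcal U}\quad\text{s.t.}\quad \mathcal P(u)=f\ \text{ on }X,\qquad \mathcal B(u)=\mathcal B(u^\star)\ \text{ on }X_\partial.\tag{2.1}$$
Since $\mathcal U$ embeds in $C^2(\overline\Upsilon)$, the feasible set is weakly closed. It contains $u^\star$. Hence minimizers exist, and they satisfy $\|u^\dagger\|_{\mathcal U}\le\|u^\star\|_{\mathcal U}$.

We write $L_V=\mathcal T-\operatorname{div}_x(A\nabla_x\,\cdot)+V$. Constants $c,C>0$ may depend on the objects in Assumption 2.1 and on a fixed norm bound $R$. They never depend on $\theta$, $N$ or the accuracy $\varepsilon$.

### 2.2. Choosing the Collocation Points

Put $\sigma=s-p/2$ and $\kappa=s-2-n/2>0$. For $\varepsilon\in(0,1)$, define $h_1\le h_2\le h_3$ by
$$h_3^{s}=\varepsilon,\qquad h_2^{\sigma-1}=h_3^{\sigma},\qquad h_1^{\sigma-2-q/2}=h_2^{\sigma-1-q/2}.\tag{2.2}$$
Let $N_\varepsilon=h_1^{-d}h_2^{-q}h_3^{-p}$. Then
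$$\varepsilon^2=h_3^{2s},\qquad \varepsilon^2h_3^{-p}=h_2^{2\sigma-2},\qquad \varepsilon^2h_3^{-p}h_2^{-q}=h_1^{2\sigma-4-q},\qquad \varepsilon^2N_\varepsilon=h_1^{2\kappa}.$$
Each of the last three quantities is the preceding one raised to the corresponding factor in (1.2). Therefore
$$N_\varepsilon=\varepsilon^{-1/\alpha},\qquad \varepsilon N_\varepsilon^{1/2}=h_1^\kappa.\tag{2.3}$$

If the denominators in (1.2) are lowered to $2s-4$, $2s-4-p$, $2s-4-p-q$, the product telescopes to $1-n/(2s-4)$. If they are raised to $2s$, $2s-p$, $2s-p-q$, it telescopes to $1-n/(2s)$. This proves the inequalities stated after (1.2).

For $q=1$ we use coordinates $(w,y)\in\mathbb R^d\times\mathbb R$ in which $L_V$ **has no $\partial_y^2$ term**. In the parabolic case one chart suffices, namely $\Psi_0(x,t)=(w,y)=(x,t)$.

In the hyperbolic case, fix $\theta$ and solve the eikonal equation
$$\partial_t\Phi=-(A\nabla_x\Phi\cdot\nabla_x\Phi)^{1/2},\qquad \Phi(x,0)=x_1.$$
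By (A2) and the method of characteristics, a smooth solution exists on $\mathbb R^d\times[-2t_*,2t_*]$ for some $t_*>0$. It satisfies $\partial_{x_1}\Phi\ge1/2$, and its derivatives of positive order are bounded. All of this is uniform in $\theta$. For $0\le k\le\lceil T/t_*\rceil$ define, on the slab $|t-kt_*|<2t_*$,
$$\Psi_k(x,t)=(w,y)=\big((t,x_2,\dots,x_d),\ \Phi(x,t-kt_*)\big).$$
This is a diffeomorphism onto a slab. The coefficient of $\partial_y^2$ in $L_V$ is $(\partial_t\Phi)^2-A\nabla_x\Phi\cdot\nabla_x\Phi=0$.

**Definition 2.2.** A *characteristic design of accuracy $\varepsilon$* is built as follows. Choose $Z\subset\overline\Theta$ with fill-distance at most $h_3$ and $O(h_3^{-p})$ points. On each fiber $\overline D\times\{\theta\}$ with $\theta\in Z$, impose the PDE at
$$X_\theta=\overline D\cap h_1\mathbb Z^d\quad(q=0),\qquad X_\theta=\overline D\cap\bigcup_k\Psi_k^{-1}(h_1\mathbb Z^d\times h_2\mathbb Z)\quad(q=1).$$
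On the same fibers, impose each boundary or initial condition at $O(h_1^{-(d+q-1)})$ points with fill-distance at most $h_1$ in the relevant face. ◊

The design has $O(N_\varepsilon)$ points. By the cone condition, the fill-distance of $X_\theta$ in $D$ is $O(h_1)$ if $q=0$ and $O(h_2)$ if $q=1$.

**Example 2.3 (Matérn kernel).** The Matérn kernel with $\nu=7/2$ has $s=(7+n)/2$, which gives the following exponents.

| Equation | $d$ | $p$ | Scattered points: $(s-2)/n$ | Optimal points: $\alpha$ |
|---|---|---|---|---|
| Darcy flow | 1 | 2 | $1$ | $5/4$ |
| Darcy flow | 1 | 6 | $5/7$ | $7/8$ |
| Heat or wave | 1 | 0 | $5/4$ | $7/5$ |
| Heat or wave | 2 | 3 | $3/4$ | $26/31$ |

For $\partial_t^2-c(\theta)^2\Delta_x$, the points lie on the plane fronts $x_1-c(\theta)t=\text{const}$. ◊

## 3. Error Analyses

We first prove an abstract result that turns estimates on finitely many fibers into an estimate on the product domain. We then verify its hypothesis for each type of equation.

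### 3.1. An Abstract Framework for Passing from Fibers to the Product Domain

**Theorem 3.1.** *Let $p\ge1$, and let the finite set $Z\subset\overline\Theta$ have fill-distance at most $h$. Suppose that $e\in H^s(\Upsilon)$ satisfies*
$$\|e(\cdot,\theta)\|_{L^2(D)}\le C_0h^\sigma\|e(\cdot,\theta)\|_{H^\sigma(D)}\qquad\text{for all }\theta\in Z.$$
*Then $\|e\|_{L^2(\Upsilon)}\le C_1h^s\|e\|_{H^s(\Upsilon)}$ whenever $h\le h_0$. The constants $C_1$ and $h_0$ depend only on $C_0,s,D,\Theta$.*

*Proof.* Let $H=\Lambda h$ with $\Lambda\ge1$, and let $Z'$ be a maximal $H$-separated subset of $Z$. Its fill-distance is at most $2H$. Apply Proposition A.1 in the variable $\theta$ and integrate over $D$. For small $H$ this gives
$$\|e\|_{L^2}^2\le CH^{2s}\|e\|_{H^s}^2+CH^p\sum_{\theta\in Z'}\|e(\cdot,\theta)\|_{L^2(D)}^2.$$
We have $H^ph^{2\sigma}=\Lambda^{-2\sigma}H^{2s}$. By the hypothesis and Lemma A.2, applied to an extension of $e$, the last term is at most
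$$CC_0^2\Lambda^{-2\sigma}\big(H^{2s}\|e\|_{H^s}^2+\|e\|_{L^2}^2\big).$$
Here $C$ does not depend on $\Lambda$. Choose $\Lambda$ with $CC_0^2\Lambda^{-2\sigma}\le1/2$ and absorb $\|e\|_{L^2}^2$ into the left side. ∎

The next two subsections share the following setup. Fix $\theta\in Z$. Let $u,u'\in H^\sigma(D)$ have norms at most $CR$ and the same collocated data on this fiber. Put
$$e=u-u',\qquad V=\int_0^1\tau'(u'+\lambda e)\,d\lambda,\qquad F=\mathcal P(u)-\mathcal P(u')=L_Ve.$$
Since $\sigma>2+(d+q)/2$, the space $H^\sigma(D)$ is an algebra contained in $C^2(\overline D)$, and $\|V\|_{H^\sigma}\le C$. With $V$ fixed, everything below is linear in $e$, so we normalize $\|e\|_{H^\sigma(D)}=1$ in the proofs. Then
$$\|Ve\|_{H^\sigma(D)}+\|F\|_{H^{\sigma-2}(D)}\le C,\qquad F=0\text{ on }X_\theta.$$
We take $\varepsilon$ sufficiently small.

### 3.2. The Case of Elliptic PDEs

**Proposition 3.2.** *If $q=0$, then $\|e\|_{L^2(D)}\le Ch_3^\sigma\|e\|_{H^\sigma(D)}$.*

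*Proof.* This is the argument of [3]. Lemma B.1, the trace theorem and Proposition A.1 give
$$\|e\|_{L^2(D)}\le C\|F\|_{L^2(D)}+C\|e\|_{L^2(\Sigma)}\le Ch_1^{\sigma-2}+Ch_1^{\sigma-1/2}.$$
By (2.2), $h_1^{\sigma-2}=h_3^\sigma$. ∎

### 3.3. The Case of Parabolic and Hyperbolic PDEs

**Proposition 3.3.** *If $q=1$, then $\|e\|_{L^2(D)}\le Ch_3^\sigma\|e\|_{H^\sigma(D)}$.*

*Proof.* Write $h=h_1$ and $H=h_2$, so that
$$h^{\sigma-5/2}=H^{\sigma-3/2},\qquad H^{\sigma-1}=h_3^\sigma.\tag{3.1}$$
Proposition A.1 and the trace theorem give
$$\|F\|_{L^2(D)}\le CH^{\sigma-2},\qquad \|\mathcal B(e)\|_{L^2}\le Ch^{\sigma-3/2}\le CH^{\sigma-1}.\tag{3.2}$$
In the hyperbolic case they also give
$$\|e(\cdot,0)\|_{H^2(\Omega)}+\|\partial_te(\cdot,0)\|_{H^1(\Omega)}\le Ch^{\sigma-5/2}.\tag{3.3}$$
By Lemma B.1, it suffices to prove $|\int_DF\varphi|\le CH^{\sigma-1}$ whenever $\|\varphi\|_{H^1(D)}\le1$ and $\varphi=0$ on $\Sigma^*$. This is one power of $H$ better than the bound for $F$ in (3.2).

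*Step 1: localization.* Fix a large constant $\Lambda$. Let $0\le\chi\le1$ vanish within distance $\Lambda H$ of $\Sigma^*$, equal $1$ beyond distance $2\Lambda H$, and satisfy $|\nabla\chi|\le C/H$. By the Poincaré inequality, the $L^2$ norm of $\varphi$ on the $2\Lambda H$-neighborhood of $\Sigma^*$ is $O(H)$. Hence
$$\|\chi\varphi\|_{H^1}\le C,\qquad \Big|\int_DF(1-\chi)\varphi\Big|\le CH^{\sigma-1}.$$

In the hyperbolic case, split $\chi\varphi$ by a fixed partition of unity in $t$ subordinate to the intervals $|t-kt_*|<t_*$. Pass to the corresponding chart and absorb the Jacobian into the test function. It remains to bound $\int_{t>0}F\tilde\varphi\,dw\,dy$, where $\|\tilde\varphi\|_{H^1(\{t>0\})}\le C$.

Let $m=\lceil\sigma\rceil$. Tile the chart by the closed cells of the lattice $mh\mathbb Z^d\times mH\mathbb Z$. Let $U$ be the union of the cells whose interiors meet $\operatorname{supp}\tilde\varphi$. The cells have diameter $O(H)$, and $\{t=0\}$ is a union of cell faces. For large $\Lambda$, therefore, $U$ lies in the image of $\overline D$.

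To regard a function on $D$ as a function of $(w,y)\in\mathbb R^{d+1}$, we use its Stein extension. In the hyperbolic case we also multiply by a fixed time cutoff, supported in the slab and equal to $1$ near $U$.

*Step 2: interpolation across the sheets.* Since $L_V$ has no $\partial_y^2$ term, on $U$ we have
$$F=F_0+\sum_{i=1}^d\partial_{w_i}F_i,\qquad \|F_i\|_{H^{\sigma-1}(\mathbb R^{d+1})}\le C\quad(0\le i\le d).$$
For $i\ge1$, $F_i$ is a combination of first derivatives of $e$ with smooth coefficients. Each $F_i$ is $C^1$.

Let $\Pi$ be piecewise Lagrange interpolation of degree $m$ in $y$, on the intervals $[lmH,(l+1)mH]$ with nodes $H\mathbb Z$. It commutes with $\partial_{w_i}$. The Bramble–Hilbert lemma, in the fractional form of [8], gives $\|(I-\Pi)F_i\|_{L^2}\le CH^{\sigma-1}$. Integrating by parts in $w$, we obtain
$$\Big|\int_{t>0}\tilde\varphi\,(I-\Pi)F\Big|\le CH^{\sigma-1}+|b|,$$
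where $b$ is a boundary term.

In the parabolic case $b=0$. In the hyperbolic case $w_1=t$ and $b=\int_{t=0}\tilde\varphi\,(I-\Pi)F_1$. On each interpolation interval, $\|(I-\Pi)F_1\|_{L^2}\le CH\|\partial_yF_1\|_{L^2}$. The vector field $\partial_y$ is tangent to $\{t=0\}$, and the trace of $\tilde\varphi$ is bounded in $L^2$. Thus (3.3) and (3.1) give
$$|b|\le CHh^{\sigma-5/2}\le CH^{\sigma-1}.$$

*Step 3: sampling within the sheets.* Consider a cell $W\times J$ of $U$ and a node $y\in J\cap H\mathbb Z$. The function $F(\cdot,y)$ vanishes on a tensor grid of $(m+1)^d$ points in $W$. Since $\sigma-5/2>d/2$, the Bramble–Hilbert lemma gives
$$\|F(\cdot,y)\|_{L^2(W)}\le Ch^{\sigma-5/2}|F(\cdot,y)|_{H^{\sigma-5/2}(W)}.$$
Let $\overline F$ be the extension of $F$ described in Step 1. Summing over cells and applying Lemma A.2 gives
$$\begin{aligned}\|\Pi F\|_{L^2(U)}^2&\le CHh^{2\sigma-5}\sum_{y\in H\mathbb Z}\|\overline F(\cdot,y)\|_{H^{\sigma-5/2}(\mathbb R^d)}^2\\&\le CHh^{2\sigma-5}\big(\|F\|_{H^{\sigma-2}(D)}^2+H^{4-2\sigma}\|F\|_{L^2(D)}^2\big).\end{aligned}$$
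By (3.2) and (3.1), this is at most $CH^{2\sigma-2}$. Hence $|\int\tilde\varphi\,\Pi F|\le CH^{\sigma-1}$, which completes the proof. ∎

### 3.4. The Convergence Rate

**Theorem 3.4.** *For every $R>0$ there are $C,\varepsilon_0>0$ with the following property. If $\|u^\star\|_{\mathcal U}\le R$ and $\varepsilon\le\varepsilon_0$, then every minimizer of (2.1) on a characteristic design of accuracy $\varepsilon$ satisfies*
$$\|u^\dagger-u^\star\|_{L^2(\Upsilon)}\le C\varepsilon\|u^\star\|_{\mathcal U}.$$
*In particular, the error is $O(N^{-\alpha})$, where $N$ is the total number of collocation points.*

*Proof.* By the minimum norm property and the trace theorem, the restrictions of $u^\dagger$ and $u^\star$ to any fiber have $H^\sigma(D)$ norm at most $CR$. So Proposition 3.2 or 3.3 applies to $e=u^\dagger-u^\star$ for every $\theta\in Z$.

If $p=0$, then $h_3^\sigma=\varepsilon$ and we have $\|e\|_{L^2}\le C\varepsilon\|e\|_{H^s}$ directly. If $p\ge1$, Theorem 3.1 with $h=h_3$ gives the same inequality. Finally, $\|e\|_{H^s}\le C\|u^\star\|_{\mathcal U}$, and $N\le C\varepsilon^{-1/\alpha}$ by (2.3). ∎

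**Remark 3.5.** The fill-distance of this design in $\Upsilon$ has order $h_3$ if $p\ge1$, and order $h_2$ if $p=0$ and $q=1$. Both exceed $N^{-1/n}$ by a power of $N$. A fill-distance estimate would therefore rank these points below evenly spread ones. ◊

## 4. Lower Bounds

### 4.1. Reduction to a Linear Problem

Put $L=L_{\tau'(0)}$, and let $Sg$ solve $Lu=g$, $\mathcal B(u)=0$. Fix an open cube $Q$ with $\overline Q\subset\Upsilon$. For a finite set $X$ define
$$\omega(X)=\sup\Big\{\int g:\ g\in C_c^\infty(Q\setminus X),\ \|Sg\|_{H^s(\Upsilon)}\le1\Big\}.$$
Fix $\psi_0\in C_c^\infty(\Upsilon)$ equal to $1$ on $Q$. The identity $\int g=\int(Sg)L^*\psi_0$ shows that $\omega(X)$ is finite.

**Lemma 4.1.** *For every $R>0$ there is $c>0$ with the following property. For each finite $X$ there is $v\in\mathcal U$ such that*
$$\|v\|_{\mathcal U}\le R,\qquad \mathcal B(v)=0,\qquad \mathcal P(v)=\mathcal P(0)\text{ near }X,\qquad \|v\|_{L^2}\ge c\,\omega(X).$$

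*Proof.* Let $\tilde\tau(v)=\tau(v)-\tau(0)-\tau'(0)v$. On the ball of radius $2r$ in the algebra $H^s(\Upsilon)$, this map has Lipschitz constant $O(r)$. Choose $g\in C_c^\infty(Q\setminus X)$ with $\|Sg\|_{H^s}\le r$ and $\int g\ge r\omega(X)/2$.

If $q=1$, choose $t_0>0$ with $Q\subset\{t>t_0\}$, and a smooth $\vartheta(t)$ that vanishes near $0$ and equals $1$ for $t\ge t_0$. We then work in the closed subspace of functions that vanish for $t\le t_0$. The solution operator preserves this subspace, by uniqueness. If $q=0$, take $\vartheta=1$.

By Lemma B.2, for a small fixed $r$ the map
$$v\mapsto Sg-S(\vartheta\tilde\tau(v))$$
is a contraction of the ball of radius $2r$. Its fixed point satisfies $\mathcal B(v)=0$, $\mathcal P(v)=\mathcal P(0)+g$ and $\|v\|_{\mathcal U}\le R$. Finally,
$$\int g=\int\big(vL^*\psi_0+\psi_0\tilde\tau(v)\big)\le C\|v\|_{L^2}.\qquad∎$$

### 4.2. The Case of Arbitrary Points

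Fix $\psi\in C_c^\infty(Q)$ equal to $1$ near a closed cube $Q'$. The next proposition is a lower bound for the error functional of any $N$-point quadrature rule with weight $\psi$. Terms involving $t$ are omitted if $q=0$.

**Proposition 4.2.** *There are $\delta,\varepsilon_0>0$ such that the following holds for $\varepsilon\le\varepsilon_0$. Let $\mu$ be a distribution on $\mathbb R^n$, supported in $Q$, that equals $\psi$ outside a set $X$ of at most $N_\varepsilon$ points. Then*
$$\|\mu\|_{H^{-s}}+\|\partial_t\mu\|_{H^{-s}}+\|L^*\mu\|_{H^{-s}}>\delta\varepsilon.$$

*Proof.* Suppose that the sum is at most $\delta\varepsilon$, and write $N=N_\varepsilon$. The constants $C$ below do not depend on $\delta\in(0,1)$. We will mollify $\mu$ at the scales $(h_1,h_2,h_3)$. The result will be small in $L^1(Q')$ and yet equal to $1$ on half of $Q'$.

*Notation.* Fix $\eta\in C_c^\infty(\mathbb R^n)$ with $\eta\ge0$ and $\int\eta=1$, supported in the ball of radius $1/4$, and with $|\operatorname{supp}\eta|\le|Q'|/2$. Let $\mathbf r=(r_1,r_2,r_3)$ with $0<r_1\le r_2\le r_3\le1$. We write $\eta_{\mathbf r}$ for the $L^1$-normalized dilate of $\eta$ by $r_1$ in $x$, $r_2$ in $t$ and $r_3$ in $\theta$, and we put $\eta_r=\eta_{(r,r,r)}$.

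Let $I=\sum_r\Delta_r$, over $r=1,\frac12,\frac14,\dots$, be a smooth Littlewood–Paley decomposition. The symbol of $\Delta_r$ is supported in $|\zeta|\le2/r$, and also in $|\zeta|\ge1/(2r)$ if $r<1$.

Write $\zeta=(\zeta_1,\zeta_2,\zeta_3)$ for the variables dual to $(x,t,\theta)$. For small $c_0$, the operator $L^*$ is uniformly elliptic on the cone $|\zeta_2|+|\zeta_3|\le2c_0|\zeta_1|$. Choose Fourier multipliers of order zero with $\chi_1+\chi_2+\chi_3=1$ such that:

- outside a ball, $\chi_1$ is supported in the cone $|\zeta_2|+|\zeta_3|\le c_0|\zeta_1|$;
- for $j=2,3$, we have $|\zeta_j|\ge c\langle\zeta\rangle$ on $\operatorname{supp}\chi_j$, and $\chi_j=0$ if that variable is absent.

Here $\langle\zeta\rangle=(1+|\zeta|^2)^{1/2}$. Let $P_j$ be the operator with symbol $\chi_j$, and put $\mu_j=P_j\mu$.

We use three elementary estimates:
$$\|\Delta_rv\|_{L^1}\le C\|v*\eta_{\mathbf r}\|_{L^1}\qquad\text{if }r_3\le r,\tag{4.1}$$
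$$\|\Delta_r\mu_j*\eta_{\mathbf r}\|_{L^1}\le C_M\min\{1,(r/r_j)^M\}\|\Delta_r\mu_j\|_{L^1}\qquad(j=1,2),\tag{4.2}$$
$$\|P_jv*\eta_{\mathbf r}\|_{L^2}\le Cr_j^{-s}\|v\|_{H^{-s}}\qquad(j=2,3).\tag{4.3}$$

For (4.1), note that $|\widehat{\eta_{\mathbf r}}|\ge1/2$ on $|\zeta|\le2/r$. After rescaling by $r$, the symbol of $\Delta_r$ divided by $\widehat{\eta_{\mathbf r}}$ stays in a bounded subset of $C_c^\infty$. Its kernel is therefore bounded in $L^1$.

For (4.2), Young's inequality gives the factor $1$. Now let $r<r_j$ and let $M$ be even. Dividing symbols in the same way, we can write $\Delta_r\mu_1=r^M(-\Delta)^{M/2}v_1$ and $\Delta_r\mu_2=r^M\partial_t^Mv_2$. Here $\Delta$ is the Laplacian of $\mathbb R^n$ and $\|v_j\|_{L^1}\le C\|\Delta_r\mu_j\|_{L^1}$. Moving the derivatives onto $\eta_{\mathbf r}$ proves (4.2). The same proof works with $\partial_t\eta$ in place of $\eta$. We fix an even $M>\kappa+1$.

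For (4.3), use Plancherel's theorem and the bound $|\widehat{\eta_{\mathbf r}}(\zeta)|\le C(r_j\langle\zeta\rangle)^{-s}$ on $\operatorname{supp}\chi_j$.

*Step 1: elliptic frequencies.* Let $v$ be $\mu$ or $L^*\mu$, and let $r\le1$. Then $\|v*\eta_r\|_{L^2}\le C\delta\varepsilon r^{-s}$. We claim that
$$\|v*\eta_r\|_{L^1}\le C(Nr^n)^{1/2}\delta\varepsilon r^{-s}=C\delta h_1^\kappa r^{-\kappa-2},\tag{4.4}$$
where the equality is (2.3).

If $Nr^n\ge1$, the claim holds because the support is bounded. Otherwise, apply Cauchy–Schwarz on the $r$-neighborhood of $X$, which has measure at most $CNr^n$. Outside that neighborhood, $v*\eta_r$ is the mollification of $\psi$ or $L^*\psi$, and it contributes at most $C$. This contribution is absorbed, because
$$(Nr^n)^{1/2}\delta\varepsilon r^{-s}\ge\delta\varepsilon N^{s/n}\ge1$$
for $\varepsilon\le\varepsilon_0(\delta)$, as $\alpha<s/n$.

By (4.1) and (4.4), both $\mu$ and $L^*\mu$ have norm at most $C\delta h_1^\kappa$ in the Besov space $B^{-\kappa-2}_{1,\infty}$. The microlocal parametrix construction [15, §18.1] gives
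$$P_1=BL^*+B',$$
where $B$ and $B'$ have symbols in $S^{-2}_{1,0}$. Such operators map $B^a_{1,\infty}$ boundedly into $B^{a+2}_{1,\infty}$ for every real $a$ [21, Ch. 6]. Hence $\|\Delta_r\mu_1\|_{L^1}\le C\delta(h_1/r)^\kappa$. Summing (4.2) over $r$ yields
$$\|\mu_1*\eta_{\mathbf r}\|_{L^1}+\|\mu_1*(\partial_t\eta)_{\mathbf r}\|_{L^1}\le C\delta(h_1/r_1)^\kappa.\tag{4.5}$$

*Step 2: time frequencies, for $q=1$.* Fix a dyadic $r\le1$. Put $\lambda=r/h_2$ and $\mathbf r=(\lambda h_1,r,r)$, and consider
$$G=r\,\partial_t\mu*\eta_{\mathbf r}=\mu_1*(\partial_t\eta)_{\mathbf r}+r(P_2+P_3)\partial_t\mu*\eta_{\mathbf r}.$$
The set $E=X+\operatorname{supp}\eta_{\mathbf r}$ has measure
$$|E|\le CN(\lambda h_1)^dr^{1+p}=C\lambda^n(h_2/h_3)^p.$$
Outside $E$ we have $G=r\,\partial_t\psi*\eta_{\mathbf r}$, which has $L^1$ norm $O(r)$. On $E$, bound the first term of $G$ by (4.5), and the second by Cauchy–Schwarz and (4.3). Since $\varepsilon(h_2/h_3)^{p/2}=h_2^{s-1}$ by (2.2), we obtain
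$$\|G\|_{L^1}\le C\delta\lambda^{-\kappa}+C|E|^{1/2}\delta\varepsilon r^{1-s}+Cr\le C\delta(\lambda^{-\kappa}+\lambda^{-\kappa-1})+Cr.$$

Division by $\zeta_2$ on $\operatorname{supp}\chi_2$ gives $\|\Delta_r\mu_2\|_{L^1}\le Cr\|\Delta_r\partial_t\mu\|_{L^1}$. By (4.1), this is at most $C\|G\|_{L^1}$. It is also at most $C\varepsilon r^{1-s}$, by (4.1) with $\eta_r$ and the boundedness of the support.

Use the first bound for $r\le h_3$ and the second for $r>h_3$. With $\mathbf h=(h_1,h_2,h_3)$, estimate (4.2) gives
$$\begin{aligned}\|\mu_2*\eta_{\mathbf h}\|_{L^1}&\le C\delta\sum_r\min\{1,\lambda^M\}(\lambda^{-\kappa}+\lambda^{-\kappa-1})+C\sum_{r\le h_3}r+C\sum_{r>h_3}\varepsilon r^{1-s}\\&\le C(\delta+h_3).\end{aligned}\tag{4.6}$$

*Step 3: conclusion.* By (4.3), $\|\mu_3*\eta_{\mathbf h}\|_{L^2}\le Ch_3^{-s}\delta\varepsilon=C\delta$. Together with (4.5) and (4.6), this gives
$$\|\mu*\eta_{\mathbf h}\|_{L^1(Q')}\le C(\delta+h_3).$$
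On the other hand, for small $\varepsilon$ we have $\mu*\eta_{\mathbf h}=1$ on $Q'\setminus(X+\operatorname{supp}\eta_{\mathbf h})$. The removed set has measure at most
$$Nh_1^dh_2^qh_3^p\,|\operatorname{supp}\eta|\le|Q'|/2.$$
Thus $|Q'|/2\le C(\delta+h_3)$. This is false if we choose first $\delta$ and then $\varepsilon_0$ small enough. ∎

An *algorithm with $N$ evaluations* is a deterministic procedure of the following kind. It knows $\mathcal P$ and all of $\mathcal B(u^\star)$. It evaluates $f$ at $N$ points, each of which may depend on the earlier values. It then returns some $\hat u\in L^2(\Upsilon)$.

**Theorem 4.3.** *For every $R>0$ there are $c,C>0$ such that, for all $N\ge1$,*
$$cN^{-\alpha}\le\inf_{\text{algorithms}}\ \sup_{\|u^\star\|_{\mathcal U}\le R}\|\hat u-u^\star\|_{L^2(\Upsilon)}\le CN^{-\alpha}.$$

*Proof.* The minimax error is bounded and nonincreasing in $N$, so it suffices to treat large $N$. The upper bound is Theorem 3.4.

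For the lower bound, let $X$ be the set of points that the algorithm queries when $u^\star=0$. By the Hahn–Banach theorem, the functional $g\mapsto\int g$ on $C_c^\infty(Q\setminus X)$ extends to a linear functional $\ell$ on $C_c^\infty(Q)$ with
$$|\ell(g)|\le\omega(X)\|Sg\|_{H^s}.$$
Define $\langle\mu,G\rangle=\ell(\psi G)$. Then $\mu$ is supported in $Q$ and equals $\psi$ off $X$. Lemma B.2 gives
$$\|\mu\|_{H^{-s}}+\|\partial_t\mu\|_{H^{-s}}\le C\omega(X).$$

Next, $S(\psi LG)=\psi G-S([L,\psi]G)$. The commutator is a first order operator in $(x,t)$ alone, with coefficients in $C_c^\infty(Q)$. So Lemma B.2 also gives $\|L^*\mu\|_{H^{-s}}\le C\omega(X)$.

Proposition 4.2 with $\varepsilon=N^{-\alpha}$ now shows that $\omega(X)\ge cN^{-\alpha}$. Let $v$ be the function from Lemma 4.1. The algorithm makes the same queries and returns the same output for $u^\star=0$ and $u^\star=v$. Its error on one of them is at least $\|v\|_{L^2}/2$. ∎

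The two sources in this proof agree near $X$. The lower bound therefore persists if derivatives of $f$ are also observed at the points.

### 4.3. The Case of Scattered Points and Cartesian Grids

Let $y$ be one of the coordinates $x_1,\dots,x_d$. In the hyperbolic case we also allow $y=t$. The coefficient $a$ of $\partial_y^2$ in $L$ then never vanishes.

**Lemma 4.4.** *Suppose that $X$ is split into groups $Y$ at mutual distance greater than $4h$. Let $U_Y$ be the $2h$-neighborhood of $Y$ in $\Upsilon$, and put $l_Y=h+\max_Yy-\min_Yy$. Assume that*
$$\sum_Y|U_Y|\,l_Y^4\le C_0h^4.\tag{4.7}$$
*Then $\omega(X)\ge ch^{s-2}$ for $h\le h_0$, where $c$ and $h_0$ depend on $C_0$.*

*Proof.* Fix $g_0\in C_c^\infty(Q)$ with $\int g_0=1$, and put
$$b_2=\frac{g_0}{2a},\qquad b_3=-\frac{[L,y]b_2}{3a},\qquad c_2=Lb_2+3[L,y]b_3,\qquad c_3=Lb_3.$$
With $y_Y=y-\min_Yy$, the product rule gives
$$L(y_Y^2b_2+y_Y^3b_3)=g_0+y_Y^2c_2+y_Y^3c_3.$$
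Choose cutoffs $\chi_Y$ that equal $1$ near $Y$, are supported within distance $2h$ of $Y$, and have derivatives of order $k$ bounded by $C_kh^{-k}$. Set
$$W=\sum_Y\chi_Y(y_Y^2b_2+y_Y^3b_3),\qquad W'=\sum_Y\chi_Y(y_Y^2c_2+y_Y^3c_3).$$
The supports are disjoint. On $U_Y$, derivatives of order $k$ of both functions are $O(l_Y^2h^{-k})$. By (4.7) and interpolation,
$$\|W\|_{H^r}+\|W'\|_{H^r}\le Ch^{2-r}\qquad(0\le r\le s).$$

The function $g=g_0-LW+W'$ belongs to $C_c^\infty(Q\setminus X)$. Since $\int LW=\tau'(0)\int W$, we have $\int g=1+O(h^2)$. By Lemma B.2, $Sg=Sg_0-W+SW'$ has $H^s$ norm $O(h^{2-s})$. ∎

**Theorem 4.5.** *Let $R>0$, let $N$ be large, and let $X\subset\overline\Upsilon$ have at most $N$ points. Suppose that one of the following holds.*

- *(a) Every closed ball of radius $N^{-1/n}$ contains at most $K$ points of $X$, with $K$ fixed. This includes quasi-uniform sets.*
- *(b) $X$ consists of $N$ independent samples from a density bounded by a fixed $K$.*
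- *(c) The equation is hyperbolic, $p=0$, and $X$ is the part in $\overline D$ of a Cartesian lattice, with arbitrary spacings along the coordinate axes.*

*Then every method that uses only $f|_X$ and $\mathcal B(u^\star)$ satisfies*
$$\sup_{\|u^\star\|_{\mathcal U}\le R}\|\hat u-u^\star\|_{L^2(\Upsilon)}\ge cN^{-(s-2)/n}.$$
*In case (b), this holds with probability at least $1-\gamma$ for any fixed $\gamma\in(0,1)$. The constant $c$ and the threshold for $N$ may depend on $K$ and $\gamma$.*

*Proof.* By Lemmas 4.1 and 4.4, it suffices to verify (4.7) for some $h\asymp N^{-1/n}$. In cases (a) and (b), take $y=x_1$. Join points at distance at most $4h$, and let the groups be the connected components.

(a) Take $h=N^{-1/n}/(4K)$. A connected set of $K+1$ points would lie in a ball of radius $N^{-1/n}$. So every group has at most $K$ points, and $l_Y\le(4K+1)h$. The sets $U_Y$ are disjoint, so (4.7) follows.

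(b) Choose $h$ so that a ball of radius $4h$ has volume $1/(2KN)$. The expected number of self-avoiding paths of $k$ steps from a given sample $z$ is then at most $2^{-k}$. Such a path exists if the group $Y(z)$ has diameter greater than $8kh$. Hence $\mathbb E\,l_{Y(z)}^4\le Ch^4$, and
$$\mathbb E\sum_Y|U_Y|\,l_Y^4\le Ch^n\,\mathbb E\sum_{z\in X}l_{Y(z)}^4\le Ch^4.$$
Markov's inequality gives (4.7) with probability at least $1-\gamma$.

(c) Some coordinate $y$ has spacing at least $c_1N^{-1/n}$, since otherwise $D$ would contain more than $N$ lattice points. Take $h=c_1N^{-1/n}/5$ and group the points by their value of $y$. Then $l_Y=h$, and (4.7) holds. ∎

## 5. Conclusions

For semilinear second order equations with solutions in an isotropic Sobolev ball, the optimal $L^2$ error from $N$ collocation points has order $N^{-\alpha}$, with $\alpha$ given by (1.2). The minimum norm kernel solver attains this order on characteristic point sets. The fill-distance exponent of [3] is sharp for the uniform sampling used there, but that sampling loses a power of $N$ whenever time or a parameter is present.

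These are worst-case statements, with constants that depend on the dimension. They do not describe the mean error of random points for one fixed solution. As in [3], the upper bound concerns exact minimizers of (2.1). We have not treated kernels of mixed smoothness. Hypoelliptic equations, whose characteristic directions need not be normal to any family of surfaces, are a natural next case.

## Appendix A. Sampling and Trace Inequalities

We use Stein's extension operator for bounded Lipschitz domains, which is bounded on all spaces $H^r$, $r\ge0$, simultaneously.

**Proposition A.1** ([1, Thm. 4.1]). *Let $O\subset\mathbb R^k$ be a bounded Lipschitz domain, let $r>k/2$, and let $0\le l<r$ be an integer. If a finite set $Z\subset\overline O$ has sufficiently small fill-distance $h$, then every $v\in H^r(O)$ satisfies*
$$|v|_{H^l(O)}^2\le Ch^{2(r-l)}\|v\|_{H^r(O)}^2+Ch^{k-2l}\sum_{z\in Z}|v(z)|^2.$$

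On $\Sigma$ we apply this in finitely many charts. If $\Sigma$ is a finite set, the design contains all of it.

**Lemma A.2.** *Let $Z\subset\mathbb R^k$ be $H$-separated, with $H\le1$, and let $r>k/2$. Every $v\in H^r(\mathbb R^l\times\mathbb R^k)$ satisfies*
$$\sum_{z\in Z}\|v(\cdot,z)\|_{H^{r-k/2}(\mathbb R^l)}^2\le C\big(\|v\|_{H^r}^2+H^{-2r}\|v\|_{L^2}^2\big),$$
*with $C$ independent of $Z$ and $H$.*

*Proof.* By density we may take $v$ to be a Schwartz function. For $0<\rho\le H$, scaling and the Sobolev embedding on disjoint balls give
$$\sum_{z\in Z}|g(z)|^2\le C\rho^{-k}\int_{\mathbb R^k}(1+\rho^{2r}|\xi'|^{2r})|\hat g(\xi')|^2\,d\xi'.$$
Apply this to the partial Fourier transform of $v$ at $\xi\in\mathbb R^l$, with $\rho=\min\{H,\langle\xi\rangle^{-1}\}$. Multiply by $\langle\xi\rangle^{2r-k}\le\rho^{k-2r}$. The weight on the right is then at most $H^{-2r}+\langle\xi\rangle^{2r}+|\xi'|^{2r}$. Integrating in $\xi$ finishes the proof. ∎

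## Appendix B. Estimates for the Linear Equations

We write $\|\mathcal B(e)\|_{L^2}$ for the sum of the $L^2$ norms of the boundary and initial data on one fiber.

**Lemma B.1.** *Fix $\theta$ and $V\in L^\infty(D)$, with $V\ge0$ in the elliptic case. For every $e\in C^2(\overline D)$ there is $\varphi\in H^1(D)$, vanishing on $\Sigma^*$, such that $\|\varphi\|_{H^1(D)}\le C$ and*
$$\|e\|_{L^2(D)}\le\int_D\varphi\,L_Ve+C\|\mathcal B(e)\|_{L^2}.$$
*The constant depends on $V$ only through an upper bound for $\|V\|_{L^\infty}$.*

*Proof.* Assume $e\ne0$. Solve $L_V^*\varphi=e/\|e\|_{L^2}$ with $\varphi=0$ on $\Sigma$ and, if $q=1$, zero data at $t=T$.

In the elliptic case, $\varphi$ is bounded in $H^2(\Omega)$. In the parabolic case, it is bounded in $H^1(D)\cap L^2(0,T;H^2(\Omega))$ [9, Chs. 6–7].

In the hyperbolic case, the energy estimate and Gronwall's lemma bound $(\varphi,\partial_t\varphi)$ in $C([0,T];H_0^1\times L^2)$. For zero Dirichlet and Cauchy data, the hidden regularity theorem [18] bounds the $L^2(\Sigma)$ norm of the conormal derivative by the $L^1(0,T;L^2)$ norm of the source. We apply it with the source $e/\|e\|_{L^2}-V\varphi$.

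In each case, Green's identity expresses $\|e\|_{L^2}-\int\varphi L_Ve$ as a sum of pairings of $\mathcal B(e)$ with traces of $\varphi$ that are bounded in $L^2$. ∎

**Lemma B.2.** *Let $\vartheta(t)$ be smooth and vanish near $t=0$, with $\vartheta=1$ if $q=0$. Let $\psi\in C_c^\infty(\Upsilon)$, and let $\partial$ be a first derivative in space or time. Then the maps*
$$G\mapsto S(\vartheta G),\qquad G\mapsto S(\psi G),\qquad G\mapsto S(\psi\,\partial G)$$
*are bounded on $H^s(\Upsilon)$.*

*Proof.* By interpolation and density, we may take $s$ to be a positive integer and $G\in C^\infty(\overline\Upsilon)$.

On a single fiber, let $g$ be smooth and, if $q=1$, zero near $t=0$. Then $u=Sg$ has the same properties, and uniformly in $\theta$,
$$\|u\|_{H^{k+1}(D)}\le C_k\|g\|_{H^k(D)},\qquad k=0,1,\dots\tag{B.1}$$
For $q=0$, this is elliptic regularity. For $q=1$, differentiate the equation in $t$. The energy estimates give $\|\partial_t^ju\|_{H^1(D)}\le C\|\partial_t^jg\|_{L^2(D)}$ for $j\le k$. Elliptic regularity in $x$ then bounds $\partial_t^ju$ in $L^2(0,T;H^{k+1-j}(\Omega))$, successively for $j=k-1,\dots,0$.

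Now let $g$ be any of the three sources in the statement. Applying (B.1) to difference quotients shows that $u=Sg$ is smooth in $\theta$. The derivative $u_\beta=\partial_\theta^\beta u$ has zero boundary data and solves
$$Lu_\beta=\partial_\theta^\beta g+\sum_{\gamma<\beta}\binom\beta\gamma\operatorname{div}_x\big(\partial_\theta^{\beta-\gamma}A\,\nabla_xu_\gamma\big).$$
We prove by induction on $|\beta|\le s$ that
$$\|u_\beta\|_{L^2(\Theta;H^{s-|\beta|}(D))}\le C\|G\|_{H^s}.$$

For $|\beta|<s$, use (B.1) with $k=s-1-|\beta|$, together with $\|g\|_{H^{s-1}}\le C\|G\|_{H^s}$.

For $|\beta|=s$, apply Lemma B.1 on each fiber, and move $\partial$ and $\operatorname{div}_x$ onto $\varphi$. No boundary terms arise, because $\psi$ has compact support and $\varphi=0$ on $\Sigma$. This gives
$$\|u_\beta\|_{L^2(D)}\le C\sum_{\gamma\le\beta}\|\partial_\theta^\gamma G\|_{L^2(D)}+C\sum_{\gamma<\beta}\|u_\gamma\|_{H^1(D)}.$$
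Squaring and integrating over $\Theta$ completes the induction. ∎

## References

[1] R. Arcangéli, M. C. López de Silanes and J. J. Torrens, *An extension of a bound for functions in Sobolev spaces, with applications to $(m,s)$-spline interpolation and smoothing*, Numer. Math. 107 (2007).

[2] M. Bacchetta, T. Ehring and B. Haasdonk, *On symmetric kernel collocation for nonlinear PDEs*, arXiv:2607.06276.

[3] P. Batlle, Y. Chen, B. Hosseini, H. Owhadi and A. M. Stuart, *Error analysis of kernel/GP methods for nonlinear and parametric PDEs*, arXiv:2305.04962.

[4] A. Bonito, R. DeVore, G. Petrova and J. W. Siegel, *Convergence and error control of consistent PINNs for elliptic PDEs*, arXiv:2406.09217.

[5] Y. Chen, B. Hosseini, H. Owhadi and A. M. Stuart, *Solving and learning nonlinear PDEs with Gaussian processes*, J. Comput. Phys. 447 (2021).

[6] S. Dahlke, E. Novak and W. Sickel, *Optimal approximation of elliptic problems by linear and nonlinear mappings II*, J. Complexity 22 (2006).

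[7] N. Doumèche, *Minimax rates for imperfect physics-informed regression*, arXiv:2610.29532.

[8] T. Dupont and R. Scott, *Polynomial approximation of functions in Sobolev spaces*, Math. Comp. 34 (1980).

[9] L. C. Evans, *Partial Differential Equations*, 2nd ed., AMS, 2010.

[10] C. Franke and R. Schaback, *Convergence order estimates of meshless collocation methods using radial basis functions*, Adv. Comput. Math. 8 (1998).

[11] P. Giesl and H. Wendland, *Meshless collocation: error estimates with application to dynamical systems*, SIAM J. Numer. Anal. 45 (2007).

[12] B. Haasdonk, T. Wenzel and G. Santin, *Kernel-based greedy approximation of parametric elliptic boundary value problems*, arXiv:2507.06731.

[13] S. Heinrich and E. Sindambiwe, *Monte Carlo complexity of parametric integration*, J. Complexity 15 (1999).

[14] A. Hinrichs, D. Krieg, E. Novak and J. Vybíral, *Lower bounds for integration and recovery in $L_2$*, J. Complexity 72 (2022).

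[15] L. Hörmander, *The Analysis of Linear Partial Differential Operators III*, Springer, 1985.

[16] R. Kempf, H. Wendland and C. Rieger, *Kernel-based reconstructions for parametric PDEs*, in Meshfree Methods for Partial Differential Equations IX, Springer, 2019.

[17] D. Krieg and M. Sonnleitner, *Random points are optimal for the approximation of Sobolev functions*, arXiv:2009.11275.

[18] I. Lasiecka, J.-L. Lions and R. Triggiani, *Non homogeneous boundary value problems for second order hyperbolic operators*, J. Math. Pures Appl. 65 (1986).

[19] E. Novak and H. Woźniakowski, *Tractability of Multivariate Problems, Volume I*, EMS, 2008.

[20] R. Schaback, *A computational tool for comparing all linear PDE solvers*, arXiv:1302.2784.

[21] H. Triebel, *Theory of Function Spaces II*, Birkhäuser, 1992.

[22] T. Wenzel, D. Winkle, G. Santin and B. Haasdonk, *Adaptive meshfree approximation for linear elliptic partial differential equations with PDE-greedy kernel methods*, arXiv:2207.13971.

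[23] A. G. Werschulz, *The Computational Complexity of Differential and Integral Equations*, Oxford University Press, 1991.
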